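# A Spatial-Sign based Minimax Rule for Quadratic Discriminant Analysis with Unknown Radial Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well two elliptical populations can be classified from their centres and shape matrices alone. In every dimension $p\ge2$, the minimax error over all radial laws equals the Bayes error between the two spatial-sign distributions. It is attained by a quadratic form in the spatial sign of the new observation, taken about a point built from both centres. Consequently, replacing each population by its spatial sign about its own centre cannot increase any $f$-divergence. Under a common radial law, the Gaussian quadratic rule with the true parameters can be worse than a coin toss, whereas the minimum Mahalanobis distance rule never is. The minimax identity fails for three groups. For $K$ groups in the plane, the largest factor lost in accuracy is of exact order $\log K$. In dimension of order $\log K$, separating the means of normal populations can raise the limiting Bayes error from zero to one.

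**Keywords:** Elliptical distribution, minimax classification, quadratic discriminant analysis, spatial sign.

## 1. Introduction

Quadratic discriminant analysis (QDA) is the standard method of classification when populations differ in covariance as well as in mean. For two equally likely normal populations, the Bayes rule $G_Q$ chooses class 1 when
$$
Q(z)=d_2(z)-d_1(z)-\log\frac{|\Sigma_1|}{|\Sigma_2|}>0,\qquad d_k(z)=(z-\mu_k)^T\Sigma_k^{-1}(z-\mu_k).\tag{1.1}
$$

Sparse versions for high-dimensional data were developed by Li and Shao (2015), Jiang et al. (2018) and Cai and Zhang (2021). Shen and Feng (2025) carried the last of these to elliptical populations; see also Feng (2026). Their method, SSQDA, estimates centres by spatial medians and shapes by spatial sign covariance matrices. It restores the scales through estimated traces, and its error is compared with that of $G_Q$. The traces are the one ingredient not built from signs, and the authors attribute the $1/\log p$ term in their bound to them. This suggests a question. *What is the smallest error that can be guaranteed from centres and shapes alone, and which rule guarantees it?*

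Other work on elliptical discrimination mostly adapts the rule to one radial law. Bose et al. (2015) and Ghosh et al. (2021) tune the coefficient of the logarithm in (1.1). Ghosh et al. (2024) fit a function of the Mahalanobis distances, and Zabolotnii (2026) derives that function from the density generator. Closest to our question, Houdouin et al. (2022) obtain a scale-free rule by giving each observation its own unknown scale. Section 4 shows that their rule is not minimax.

When the centres coincide, the answer follows from classical invariance arguments. The spatial sign is then a maximal invariant, and the best invariant test is a ratio of quadratic forms (Kariya and Eaton, 1977; King, 1980). With different centres there is no such invariance, because the centre about which to take the sign depends on the unknown label. The theorem of Anderson (1955) shows that separating the centres cannot raise the Bayes error of two known unimodal elliptical densities. It does not cover other radial laws.

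We solve the problem for arbitrary centres, priors and radial laws (Theorem 3.1). Besides the minimax rule, the solution yields a data-processing inequality and a rearrangement inequality (Corollary 3.2). We also settle whether the two classical quadratic rules always do as well as a coin (Theorem 3.3). For several groups, the question becomes one of Kakeya type, and we find its sharp order in the plane (Theorems 5.1 and 5.2). All results concern rules with known centres and shapes; no estimation rate is claimed.

Section 2 constructs the rule and Section 3 states the two-group theory. Section 4 works out examples, Section 5 treats several groups, and Section 6 concludes. Proofs are collected in Section 7.

### 1.1. Notations

The spatial sign is $U(x)=x/\|x\|$, with $U(0)=0$. Throughout, $u$ is uniform on the sphere $\mathbb S^{p-1}$ and $e_j$ is the $j$th coordinate vector. We write $|M|$ for a determinant, $M_+$ and $M_-$ for the positive and negative parts of a symmetric matrix, and $\operatorname{vol}$ for Lebesgue measure. The standard normal density and distribution function are $\varphi$ and $\Phi$. Maxima and minima of measures are taken through densities with respect to a dominating measure.

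## 2. Spatial sign based classification with unknown radial laws

Class $k$ has prior probability $\pi_k>0$, and its law $P_k$ is that of
$$
X=\mu_k+r\,\Sigma_k^{1/2}u,\qquad r\sim F_k\ \text{independent of }u.
$$
The error of a rule $G$ is $R(G)=\pi_1P_1(G=2)+\pi_2P_2(G=1)$. We normalize shapes by the determinant, setting $V_k=\Sigma_k/|\Sigma_k|^{1/p}$.

The law $\nu_k$ of $U(X-\mu_k)$ does not depend on $F_k$. Its density relative to the uniform law is $(v^TV_k^{-1}v)^{-p/2}$ (Tyler, 1987). Put
$$
W_k=\pi_k^{-2/p}V_k^{-1},\qquad H=W_2-W_1.
$$
The Bayes rule between $\nu_1$ and $\nu_2$ chooses class 1 when $v^THv>0$. Its two errors and their weighted sum are
$$
\alpha_1=\nu_1(v^THv\le0),\qquad \alpha_2=\nu_2(v^THv>0),\qquad R_{\rm sg}=\pi_1\alpha_1+\pi_2\alpha_2 .
$$
We call $R_{\rm sg}$ the *sign error*. For equal priors it is also the Bayes error between $N_p(0,V_1)$ and $N_p(0,V_2)$, whose Bayes region is the same cone.

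To apply this rule to a new observation, we need a centre that does not depend on the label. Choose an invertible $T$ with
$$
W_1=T^TT,\qquad W_2=T^T\operatorname{diag}(w_1,\dots,w_p)\,T,
$$
and define $m$ by
$$
(Tm)_j=\begin{cases}(T\mu_2)_j,&w_j>1,\\ (T\mu_1)_j,&w_j\le1.\end{cases}\tag{2.1}
$$
Along each common axis, $m$ copies the coordinate of the class with the larger normalized precision. The proposed rule is
$$
G_{\rm sg}(z)=\begin{cases}1,&U(z-m)^TH\,U(z-m)>0,\\ 2,&\text{otherwise.}\end{cases}\tag{2.2}
$$
Equivalently, it chooses class 1 when
$$
(z-\mu_2)^TH^{(+)}(z-\mu_2)>(z-\mu_1)^TH^{(-)}(z-\mu_1),\tag{2.3}
$$
where $H^{(\pm)}=W_1^{1/2}(W_1^{-1/2}HW_1^{-1/2})_\pm W_1^{1/2}$. This form shows that the rule does not depend on the choice of $T$. It uses no information about the scales of $\Sigma_1$ and $\Sigma_2$.

## 3. Theoretical results

One assumption is in force throughout.

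**Assumption 3.1.** (Nondegeneracy) The dimension satisfies $p\ge2$, each $\Sigma_k$ is positive definite, and each $F_k$ is a probability law on $(0,\infty)$.

No density, moment, unimodality, sparsity or eigenvalue bound is required.

**Theorem 3.1.** *Fix any centres, scatter matrices and priors.*

*(i) For all radial laws $F_1,F_2$,*
$$
P_1(G_{\rm sg}=2)\le\alpha_1,\qquad P_2(G_{\rm sg}=1)\le\alpha_2 .
$$

*(ii) Along a suitable sequence of common radial laws $F_1=F_2$, the Bayes error tends to $R_{\rm sg}$.*

*Consequently,*
$$
\sup R(G_{\rm sg})=\inf_G\sup R(G)=\sup\inf_G R(G)=R_{\rm sg},\tag{3.1}
$$
*whether the supremum runs over all pairs of radial laws or only over common laws.*

The proof is in Section 7.2. In each class, the single centre $m$ does at least as well as the unavailable centre of the true class.

The laws in (ii) have bounded support. Rescaling them to the normalization $Er^2=p$ of Shen and Feng multiplies both covariance matrices by one constant. Thus (3.1) also holds within their model when the overall scale is unknown. If $\mu_1=\mu_2$, it holds even when both covariance matrices are known.

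Suppose $H\ne0$. Both sides of (2.3) are continuous in the parameters, and ties have probability zero by Lemma 7.2. For fixed $p$, any consistent estimators of the centres and shapes therefore give a rule whose error converges in probability to $R(G_{\rm sg})\le R_{\rm sg}$.

For the next statement, a *shell set* of class $k$ is a measurable set of the form $B_k=\{z:d_k(z)\in J\}$ with finite positive volume. Let $B_k^\circ$ be the solid ellipsoid centred at the origin with shape $V_k$ and the same volume.

**Corollary 3.2.** *(i) For any two elliptical laws and every $f$-divergence,*
$$
D_f(P_1\,\|\,P_2)\ge D_f(\nu_1\,\|\,\nu_2).
$$
*(ii) For any shell sets, $\operatorname{vol}(B_1\cap B_2)\le\operatorname{vol}(B_1^\circ\cap B_2^\circ)$.*

Part (i) is not an instance of ordinary data processing, since the two laws are transformed by different maps. The usual way to remove the centres is to subtract two independent observations (Dümbgen, 1998). For the Kullback–Leibler divergence, that gives (i) only up to a factor of two.

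We next turn to the classical rules. Let $G_M$ be the minimum Mahalanobis distance rule, which chooses class 1 when $d_2>d_1$.

**Theorem 3.3.** *Let the priors be equal and let $F_1=F_2$.*

*(i) For all parameters and every radial law, $R(G_M)\le1/2$.*

*(ii) For every $p\ge2$ there are parameters and a radial law with $Er^2=p$ for which $R(G_Q)>1/2$.*

The proof is in Section 7.4. In (ii), $\mu_k$ and $\Sigma_k$ are the true means and covariances, so $G_Q$ is exactly the oracle against which SSQDA is measured. The construction is perturbative, and we do not estimate the excess over $1/2$. The effect cannot occur for normal scale mixtures, where $G_Q$ is a likelihood ratio test given the mixing variable.

## 4. Examples

The following calculations take the place of a simulation study. Priors are equal throughout.

**Model 1: Crossed ellipses.** Let $p=2$, $\Sigma_1=\operatorname{diag}(c,1/c)$ and $\Sigma_2=\operatorname{diag}(1/c,c)$ with $c>1$. Then $m$ is the point where the two major axes cross, and $G_{\rm sg}$ chooses the class whose major axis is nearer. The sign error is
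$$
R_{\rm sg}=\frac2\pi\arctan\frac1c .
$$
By (7.1) with $\kappa=0$, the error in each class equals this value at every radius for which the ellipse encloses $m$.

The choice of centre matters. Suppose $\mu_2-\mu_1=e_1$, and replace $m$ by $\mu_1$ or by the midpoint. Every class 2 observation of small radius is then misclassified, so the worst error is at least $1/2$.

**Model 2: A sparse difference with heavy tails.** Let $\mu_1=\mu_2=0$, $\Sigma_1=I$ and $\Sigma_2^{-1}=I+Ms^{-1/2}\operatorname{diag}(I_s,0)$. Here $M>0$ is fixed, $s\to\infty$ and $s/p\to0$. Take $X=\sqrt w\,\Sigma_k^{1/2}g$, where $g$ is standard normal and $w$ is independent of $g$ with a fixed continuous law of mean one. The standardized $t_5$ distribution is of this form.

In both classes $Q(X)/(M\sqrt s)\to w-1$ in probability. The logarithms of the eigenvalues of $V_2$ tend to zero uniformly, their sum is zero, and their sum of squares tends to $M^2$. The central limit theorem for the normal log-likelihood ratio then gives the second of the limits
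$$
R(G_Q)\to\frac12,\qquad R(G_{\rm sg})=R_{\rm sg}\to\Phi\Big(-\frac{M}{2\sqrt2}\Big).
$$

**Model 3: Normalizing by the determinant is not enough.** With known parameters, the rule of Houdouin et al. (2022) chooses class 1 when
$$
S(z)=(z-\mu_2)^TV_2^{-1}(z-\mu_2)-(z-\mu_1)^TV_1^{-1}(z-\mu_1)>0.
$$
Put $A=I-pe_1e_1^T$, and take the populations $N_p(0,\epsilon^{-1}I)$ and $N_p(e_1,\epsilon^{-3}e^{-\epsilon A})$. As $\epsilon\to0$, we have in distribution $\epsilon^{1/2}S\to-2g_1$ in class 1 and $\epsilon^2S\to g^TAg$ in class 2. The error therefore tends to
$$
\tfrac14+\tfrac12P(pu_1^2<1).
$$
This is about $0.54$ for $p=3$ and about $0.59$ for large $p$. By contrast, $R(G_{\rm sg})\le1/2$ always.

## 5. Extension to multigroup classification

Consider $K\ge2$ equally likely elliptical populations. The Bayes rule is correct with probability $N^*/K$, and the Bayes rule between the sign laws is correct with probability $N_{\rm sg}/K$, where
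$$
N^*=\int\max_k dP_k,\qquad N_{\rm sg}=\int\max_k d\nu_k .
$$
Let $\Gamma_p(K)$ be the supremum of $N_{\rm sg}/N^*$ over all centres, shapes and radial laws. Theorem 3.1 gives $\Gamma_p(2)=1$. With more groups, different centres can make classification harder.

**Theorem 5.1.** *Let $p=2$.*

*(i) For three groups with a common radial law, the ratio of the Bayes error to the sign error can be arbitrarily close to $4/3$. In particular, $\Gamma_2(3)>1$.*

*(ii) For an absolute constant $c>0$ and all $K\ge2$,*
$$
c\log K\le\Gamma_2(K)\le6+8\log_2K.
$$
*The lower bound is achieved by normal populations.*

The lower bound adapts the Besicovitch-type construction of Keich (1999). The upper bound uses the second-moment method of Córdoba (1977), which Corollary 3.2(ii) makes available for arbitrary radial laws. In higher dimensions the loss can be polynomial.

**Theorem 5.2.** *(i) For every $p$, $\Gamma_p(K)\le\sqrt K$.*

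*(ii) There are constants $c,C>0$ and a sequence of families of $K\to\infty$ normal populations, with $p\asymp\log K$ and covariance eigenvalues in $[1/C,C]$, such that*
$$
N_{\rm sg}/K\to1,\qquad N^*/K\le K^{-c}.
$$
*Their Bayes error tends to one. If all means are replaced by zero, it tends to zero.*

Both theorems are proved in Sections 7.5 and 7.6. For fixed $p\ge3$ we do not determine the order of $\Gamma_p(K)$. A bound $K^{o(1)}$ would imply that Besicovitch sets in $\mathbb R^p$ have full Minkowski dimension. To see this, apply it to uniform laws on ellipsoids with semi-axes $(1/2,\delta,\dots,\delta)$, placed along unit segments in a $\delta$-net of directions. Their concentric union contains a ball of radius $1/4$.

## 6. Conclusion

Spatial signs determine exactly the error that can be guaranteed for two elliptical populations with unknown radial laws. The guarantee is achieved by taking the sign of the new observation about the centre (2.1), and it is special to two groups. It is a worst-case guarantee: when the radial law is known, other rules may use the mean difference better. Two questions are left open here. One is the rate at which (2.2) can be learned in sparse high-dimensional models. The other is the exact minimax error when the covariances are known and the means differ.

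## 7. Appendix: Proofs of Theorems

### 7.1. Useful lemmas

**Lemma 7.1.** *For $a>0$, $\kappa\ge0$ and $b\in\mathbb R$, let*
$$
I_b=\{\theta\in[0,\pi]:a(\cos\theta+b)^2+\kappa\le\sin^2\theta\}.
$$
*Then $I_b$ is an interval, possibly empty, and is no longer than $I_0$. The interval $I_0$ is symmetric about $\pi/2$.*

*Proof.* Put $f_b(x)=a(x+b)^2+\kappa+x^2-1$, so that $I_b=\{\theta:f_b(\cos\theta)\le0\}$. Symmetry of $I_0$ is clear. Suppose $I_b$ is nonempty. Then $\kappa\le1$, so $I_0$ is nonempty too.

Since $f_b(x)\ge x^2-1$, we can write $f_b(x)=(a+1)(x-x_-)(x-x_+)$ with $-1\le x_-\le x_+\le1$. Thus $I_b$ is an interval of length $\ell_b=\arccos x_--\arccos x_+\in[0,\pi]$, and
$$
\cos\ell_b=x_-x_++\sqrt{(1-x_-^2)(1-x_+^2)}=\frac{f_b(0)+\sqrt{f_b(1)f_b(-1)}}{a+1}.\tag{7.1}
$$
Here $f_b(0)=ab^2+\kappa-1$ and $f_b(\pm1)=a(1\pm b)^2+\kappa$. By the Cauchy–Schwarz inequality,
$$
\sqrt{f_b(1)f_b(-1)}\ge a(1-b^2)+\kappa,
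$$
with equality at $b=0$. Hence $\cos\ell_b\ge(a+2\kappa-1)/(a+1)=\cos\ell_0$. ∎

The next lemma replaces Anderson's theorem. It holds on each sphere separately, so it needs no unimodality.

**Lemma 7.2.** *Let $a,b\in\mathbb R^p$, with $b_j=0$ whenever $a_j<0$. Then*
$$
P\Big\{\sum_ja_j(u_j+b_j)^2\le0\Big\}\le P\Big\{\sum_ja_ju_j^2\le0\Big\}.
$$
*The same holds with "$<0$" in both events. If $a\ne0$, each sum vanishes with probability zero.*

*Proof.* The case $a=0$ is trivial, so let $a\neq0$. A quadratic polynomial that vanishes on the whole sphere is a multiple of $\|u\|^2-1$. Comparing coefficients shows that neither sum has this form. Their zero sets on the sphere are therefore null, and the strict and weak versions agree.

Let $J=\{j:a_j<0\}$ have $q$ elements. If $q=0$, the left side is zero. Otherwise fix $i$ with $a_i>0$, and condition on the coordinates outside $J\cup\{i\}$. Then $(u_i,u_J)$ is uniform on a sphere of some radius $\rho>0$. Write
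$$
u_i=\rho\cos\theta,\qquad u_J=\rho\sin\theta\;\omega .
$$
The unit vector $\omega$ is independent of $\theta$, and $\theta$ has density proportional to $\sin^{q-1}\theta$ on $[0,\pi]$.

Condition also on $\omega$, and divide the inequality by $\rho^2\sum_{j\in J}|a_j|\omega_j^2$. The event becomes $\{\theta\in I_{b_i/\rho}\}$ in the notation of Lemma 7.1, with two constants that do not depend on $b_i$. The constant $\kappa$ is nonnegative because $a_j\ge0$ outside $J$.

The density of $\theta$ is a nonincreasing function of $|\theta-\pi/2|$. By Lemma 7.1, replacing $b_i$ by zero therefore cannot decrease the conditional probability. Integrate, and repeat for each $i$ with $a_i>0$. ∎

**Lemma 7.3.** *If $E_k$ are solid ellipsoids centred at the origin with shapes $V_k$, then*
$$
\operatorname{vol}\Big(\bigcap_kE_k\Big)=\int\min_k\{\operatorname{vol}(E_k)\,d\nu_k\},\qquad 
\operatorname{vol}\Big(\bigcup_kE_k\Big)=\int\max_k\{\operatorname{vol}(E_k)\,d\nu_k\}.
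$$

*Proof.* Let $\beta_p$ be the volume of the unit ball. The radial function $\rho_k$ of $E_k$ satisfies $\beta_p\rho_k(v)^p=\operatorname{vol}(E_k)(v^TV_k^{-1}v)^{-p/2}$. Integrate in polar coordinates. ∎

We also quote three published results.

**Lemma 7.4.** *(a) (Liese and Vajda, 2006.) For each convex $f$ with $f(1)=0$, there is a nonnegative measure $\gamma_f$ on $(0,1)$ such that, for all laws $P,P'$,*
$$
D_f(P\|P')=\int\Big[\min(t,1-t)-\int\min\{t\,dP,(1-t)\,dP'\}\Big]\gamma_f(dt).
$$

*(b) (Hilbert's inequality; Hardy et al., 1952.) For nonnegative $f,g\in L^2(0,\infty)$,*
$$
\iint \frac{f(x)g(y)}{x+y}\,dx\,dy\le\pi\|f\|_2\|g\|_2 .
$$

*(c) (Shannon's coding theorem; Gallager, 1968.) Suppose a memoryless channel with finite input alphabet has mutual information greater than $\tau>0$ under some input law. Then there are codes of length $L$ with $\lceil e^{\tau L}\rceil$ words whose average decoding error tends to zero as $L\to\infty$.*

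### 7.2. The proof of Theorem 3.1

(i) Condition on the radius. The rule chooses class 1 exactly when
$$
S(z)=\sum_j(w_j-1)\{T(z-m)\}_j^2>0.
$$
The matrix $T\Sigma_1T^T$ is a multiple of $I$. In class 1, therefore, $Tz$ has the law of $T\mu_1+\rho u$ for some $\rho>0$. Thus $S/\rho^2$ has the form in Lemma 7.2, with
$$
a_j=w_j-1,\qquad b_j=\{T(\mu_1-m)\}_j/\rho .
$$
By (2.1), $b_j=0$ when $a_j<0$. Hence $P_1(S\le0)\le P(\sum_ja_ju_j^2\le0)=\alpha_1$.

In class 2, $Tz$ has the law of $T\mu_2+\rho\operatorname{diag}(w_j^{-1/2})u$ for some $\rho>0$. Now $-S/\rho^2$ has the same form, with
$$
a_j=w_j^{-1}-1,\qquad b_j=w_j^{1/2}\{T(\mu_2-m)\}_j/\rho .
$$
Again $b_j=0$ when $a_j<0$. The strict version of Lemma 7.2 gives $P_2(S>0)\le\alpha_2$.

(ii) Let $\log r$ be uniform on $[n,2n]$ in both classes, and let $\omega_p$ be the area of the unit sphere. The class densities are
$$
f_k(z)=\frac{\{(z-\mu_k)^TV_k^{-1}(z-\mu_k)\}^{-p/2}}{n\omega_p}\,\mathbf 1\{e^n\le d_k(z)^{1/2}\le e^{2n}\}.
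$$
There is a constant $C$, independent of $n$, such that both indicators equal one on the annulus $e^{n+C}\le\|z\|\le e^{2n-C}$. Uniformly on this annulus,
$$
f_k(z)=\{1+O(e^{-n})\}\,\frac{(z^TV_k^{-1}z)^{-p/2}}{n\omega_p}.
$$
Polar coordinates give
$$
\int\min(\pi_1f_1,\pi_2f_2)\ge\{1-O(e^{-n})\}\,\frac{n-2C}{n}\,R_{\rm sg}.
$$
By (i), the left side is at most $R_{\rm sg}$, so it converges to $R_{\rm sg}$. Finally, (3.1) follows from
$$
R_{\rm sg}\le\sup\inf_GR(G)\le\inf_G\sup R(G)\le\sup R(G_{\rm sg})\le R_{\rm sg}.\qquad∎
$$

### 7.3. The proof of Corollary 3.2

The Bayes error is at most $R(G_{\rm sg})$. For all priors, Theorem 3.1 therefore gives
$$
\int\min(\pi_1dP_1,\pi_2dP_2)\le\int\min(\pi_1d\nu_1,\pi_2d\nu_2).\tag{7.2}
$$
Part (i) follows from Lemma 7.4(a).

For (ii), take $P_k$ uniform on $B_k$, which is an elliptical law, and take $\pi_k$ proportional to $\operatorname{vol}(B_k)$. Multiply (7.2) by $\operatorname{vol}(B_1)+\operatorname{vol}(B_2)$. The left side becomes $\operatorname{vol}(B_1\cap B_2)$. By Lemma 7.3, the right side becomes $\operatorname{vol}(B_1^\circ\cap B_2^\circ)$. ∎

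### 7.4. The proof of Theorem 3.3

#### 7.4.1. Proof of part (i)

It suffices to treat a fixed radius $r$. Put $\Delta=d_2-d_1$ and
$$
E_s=\{d_1+s\Delta\le r^2\},\qquad0\le s\le1.
$$
Classes 1 and 2 are carried by $\partial E_0$ and $\partial E_1$. If the interiors of $E_0$ and $E_1$ are disjoint, class 2 is never misclassified and the claim holds.

Otherwise every $E_s$ is a nondegenerate ellipsoid, depending smoothly on $s$. Let $\sigma_s$ be the law of the image of $u$ under an affine map of the unit ball onto $E_s$. It does not depend on the choice of map. We must show that $\sigma_1(\Delta>0)\le\sigma_0(\Delta>0)$.

Fix $s$ and use affine coordinates $x$ in which $E_s$ is the unit ball. For some $\gamma>0$,
$$
d_1+s\Delta-r^2=\gamma(\|x\|^2-1),\qquad\Delta=\gamma\psi,\qquad\psi(x)=x^TAx+2g^Tx+c,
$$
with $A$ symmetric. Completing the square shows that $\sigma_{s+\epsilon}$ is the law of $u-\epsilon v(u)+O(\epsilon^2)$, where
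$$
v(u)=\tfrac12Au+g+\tfrac12cu .
$$
The normal component of $v$ is $\psi(u)/2$. Its tangential component is $\frac14\nabla_{\mathbb S}\psi+\frac12\nabla_{\mathbb S}(g^Tu)$, where $\nabla_{\mathbb S}$ is the spherical gradient.

Let $h$ be smooth and nondecreasing. The spherical Laplacian of $g^Tu$ is $-(p-1)g^Tu$, so integration by parts gives
$$
\begin{aligned}
\frac d{ds}\int h(\Delta)\,d\sigma_s={}&-\frac\gamma4E\{h'(\Delta)\|\nabla_{\mathbb S}\psi\|^2\}-\frac{p-1}2E\{h(\Delta)\,g^Tu\}\\
&-\frac12E\{\Delta h'(\Delta)\,u^T\nabla\psi\}.
\end{aligned}
$$
The first term is nonpositive. So is the second: pair $u$ with $-u$ and use $\psi(u)-\psi(-u)=4g^Tu$. Moreover, $|u^T\nabla\psi|$ is bounded uniformly in $s$. Therefore
$$
\int h(\Delta)\,d\sigma_1-\int h(\Delta)\,d\sigma_0\le C\int_0^1\!\!\int|\Delta h'(\Delta)|\,d\sigma_s\,ds .
$$
Take $h(t)=h_0(t/\eta)$, where $h_0=0$ on $(-\infty,0]$ and $h_0=1$ on $[1,\infty)$. Then $|th'(t)|\le\|h_0'\|_\infty\mathbf 1\{0<t<\eta\}$. Letting $\eta\to0$ proves the claim by dominated convergence. ∎

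#### 7.4.2. Proof of part (ii)

Let $c=1$ if $p=2$ and $c=1/2$ if $p\ge3$. Set $b=2/c^2$, $a=p+b+1$ and
$$
A=-I+\operatorname{diag}(a,-b,0,\dots,0),\qquad g=bc\,e_2,\qquad\psi(x)=x^TAx+2g^Tx .
$$
Then $\operatorname{tr}A=1$, and on the unit sphere
$$
\psi(u)-1=\ell_+(u)\ell_-(u),\qquad\ell_\pm(u)=\sqrt a\,u_1\pm\sqrt b\,(u_2-c).
$$
For small $\epsilon$, put $\Sigma_\epsilon=(I+\epsilon A)^{-1}$ and $x_\epsilon=\Sigma_\epsilon^{1/2}u-\epsilon\Sigma_\epsilon g$. Then
$$
\xi(u):=\frac d{d\epsilon}\psi(x_\epsilon)\Big|_{\epsilon=0}=-(Au+g)^T(Au+2g).
$$
Where $\ell_+=\ell_-=0$, we have $Au+g=-u$, and hence $\xi=\psi=1$. By compactness, there is $\delta>0$ such that $\xi\ge1/2$ on the set $\mathcal N=\{u:\max|\ell_\pm|\le\delta\}$.

Choose a smooth $h$ with $\mathbf 1\{|t-1|\le\eta\}\le h'(t)\le\mathbf 1\{|t-1|\le2\eta\}$. Then
$$
E\{h'(\psi)\xi\}\ge\tfrac12P(u\in\mathcal N,\ |\ell_+\ell_-|\le\eta)-\|\xi\|_\infty P(\min|\ell_\pm|\le2\eta/\delta).\tag{7.3}
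$$
As $\eta\to0$, the two probabilities behave as follows.

- The second is $O(\eta)$. Indeed, both hyperplanes $\ell_\pm=0$ lie at distance less than one from the origin, so $\ell_\pm(u)$ have bounded densities near zero.
- If $p\ge3$, the first is at least a constant times $\eta\log(1/\eta)$, because $(\ell_+,\ell_-)$ has a positive continuous density near the origin.
- If $p=2$, the first is at least a constant times $\sqrt\eta$, because both factors vanish at $u=e_2$.

We can therefore fix $\eta<1/8$ for which (7.3) is positive. For all small $\epsilon>0$, it follows that
$$
0<Eh(\psi(x_\epsilon))-Eh(\psi(u))=\int h'(t)\,[P\{\psi(x_\epsilon)>t\}-P\{\psi(u)>t\}]\,dt .
$$
The bracket is thus positive for some $t\in[3/4,5/4]$. Define $r_0>0$ by
$$
r_0^2=\frac{\log|I+\epsilon A|}{\epsilon t+\epsilon^2g^T\Sigma_\epsilon g}=\frac{1+O(\epsilon)}t ,
$$
so that $r_0^2<2$ for small $\epsilon$.

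Take $\mu_1=0$, $\Sigma_1=I$, $\mu_2=-\epsilon r_0\Sigma_\epsilon g$ and $\Sigma_2=\Sigma_\epsilon$. At radius $r_0$ the two classes are $r_0u$ and $r_0x_\epsilon$, and (1.1) gives $Q(r_0x)=\epsilon r_0^2\{\psi(x)-t\}$. The error at this radius is
$$
\tfrac12[P\{\psi(u)\le t\}+P\{\psi(x_\epsilon)>t\}]>\tfrac12 .
$$
Since $r_0^2<p$, an arbitrarily small mass can be moved to a large radius to obtain $Er^2=p$. This preserves the strict inequality. ∎

### 7.5. The proof of Theorem 5.1

#### 7.5.1. Proof of part (i)

Take uniform laws on three ellipses $E_k$ with semi-axes $(a,1)$ and major axes at angles $0,\pi/3,2\pi/3$. The Bayes error is
$$
\frac1{3\pi a}\Big\{\sum_{j<k}\operatorname{vol}(E_j\cap E_k)-\operatorname{vol}(E_1\cap E_2\cap E_3)\Big\}.
$$
By Lemma 7.3, the sign error is the same expression with all centres at the origin.

As $a\to\infty$ with the centres fixed, the ellipses increase to strips of width two. Each pair of strips meets in area $8/\sqrt3$, wherever the centres are. Three concentric strips meet in a hexagon of area $2\sqrt3$. Moving one strip far enough sideways makes the triple intersection empty. The ratio of the two errors then tends to $8\sqrt3/(6\sqrt3)=4/3$. ∎

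#### 7.5.2. Proof of the upper bound in part (ii)

Put $C_K=6+8\log_2K$. We first show that any $K$ or fewer planar shell sets satisfy
$$
\operatorname{vol}\Big(\bigcup_kB_k\Big)\ge C_K^{-1}\operatorname{vol}\Big(\bigcup_kB_k^\circ\Big).\tag{7.4}
$$

Let $\rho_k(\theta)$ be the radial function of $B_k^\circ$, and let $\rho=\max_k\rho_k$. The concentric union has area $\int_0^\pi\rho^2$. Choose a half $I$ of $[0,\pi)$, of length $\pi/2$, on which $M=\int_I\rho^2$ is at least half of this area.

Two of the functions $\rho_k$ either coincide or agree at no more than two points of $[0,\pi)$. Hence $I$ splits into at most $K^2$ consecutive intervals $I_i$, on each of which $\rho=\rho_{k(i)}$ for some index $k(i)$. Define
$$
M_i=\int_{I_i}\rho^2,\qquad g=\sum_iM_i\,\frac{\mathbf 1_{B_{k(i)}}}{\operatorname{vol}(B_{k(i)})}.
$$
Then $\int g=M$. By Corollary 3.2(ii),
$$
\int g^2\le\sum_{i,j}M_iM_j\kappa_{ij},\qquad\kappa_{ij}=\frac{\operatorname{vol}(B_{k(i)}^\circ\cap B_{k(j)}^\circ)}{\operatorname{vol}(B_{k(i)}^\circ)\operatorname{vol}(B_{k(j)}^\circ)}.
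$$
Since $M_i\le\operatorname{vol}(B_{k(i)}^\circ)$, the diagonal terms sum to at most $M$.

A centred ellipse $E$ containing $x$ lies in the strip $\{z:|\det(x,z)|\le\operatorname{vol}(E)/\pi\}$, as one sees by mapping $E$ to the unit disc. Intersect two such strips, taking for $x$ the boundary points at angles $\theta\in I_i$ and $\theta'\in I_j$. This gives
$$
\kappa_{ij}\le\frac4{\pi^2\rho(\theta)\rho(\theta')|\sin(\theta-\theta')|}\le\frac2{\pi\rho(\theta)\rho(\theta')|\theta-\theta'|}.
$$
Therefore, for $i\ne j$,
$$
M_iM_j\kappa_{ij}\le\frac2\pi\iint_{I_i\times I_j}\frac{\rho(\theta)\rho(\theta')}{|\theta-\theta'|}\,d\theta\,d\theta'.
$$

Bisect the ordered list of intervals repeatedly. This takes at most $1+2\log_2K$ levels, and each pair is separated exactly once. Suppose a block splits into adjacent parts $J$ and $J'$. By Lemma 7.4(b), the ordered pairs separated at this split contribute at most
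$$
4\|\rho\|_{L^2(J)}\|\rho\|_{L^2(J')}\le2\int_{J\cup J'}\rho^2 .
$$
Each level thus contributes at most $2M$, and $\int g^2\le(3+4\log_2K)M$. The Cauchy–Schwarz inequality gives $\operatorname{vol}(\bigcup_kB_k)\ge M^2/\int g^2$, which proves (7.4).

We now pass from sets to laws. Let $a_k\in[0,1]$ be the probability that the Bayes rule between the sign laws is correct in class $k$, so that $N_{\rm sg}=\sum_ka_k$. Lemma 7.3 gives
$$
\operatorname{vol}\Big(\bigcup_kB_k^\circ\Big)\ge\sum_ka_k\operatorname{vol}(B_k).
$$
Let $f_k$ be the density of the absolutely continuous part of $P_k$, and let $\lambda_k=\int f_k$. Apply (7.4) to those sets $\{f_k>t\}$ that have positive area, and integrate over $t>0$. We obtain
$$
\int\max_kf_k\ge C_K^{-1}\sum_ka_k\lambda_k .
$$

It remains to handle singular parts. We may assume that no two classes share both centre and shape, since deleting such a duplicate preserves $N_{\rm sg}$ and cannot increase $N^*$. For $j\ne k$, the restriction of $d_k$ to an ellipse $\{d_j=r^2\}$ is then a nonconstant trigonometric polynomial. Hence $d_k$ has an absolutely continuous law under $P_j$. The singular part of $P_k$ is therefore singular to every other $P_j$, and
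$$
N^*=\sum_k(1-\lambda_k)+\int\max_kf_k\ge C_K^{-1}N_{\rm sg}.\qquad∎
$$

#### 7.5.3. Proof of the lower bound in part (ii)

Duplicating a class changes neither $N^*$ nor $N_{\rm sg}$, so it suffices to take $K=2^n$. Put $t_i=i/(n+1)$ and $q_i=\log\{t_i/(1-t_i)\}$. For $\varepsilon\in\{0,1\}^n$, let class $\varepsilon$ be the normal law of
$$
\Big(X,\ \sum_{i=1}^n\varepsilon_i2^{n-i}(X-q_i)+Z\Big),\qquad X,Z\ \text{independent }N(0,1).\tag{7.5}
$$
Its centred version is $(X,kX+Z)$, where $k=\sum_i\varepsilon_i2^{n-i}$ runs through $0,\dots,K-1$. Every covariance matrix has determinant one.

For the centred laws, round the ratio of the second coordinate to the first. This uses only the spatial sign, and it recovers $k$ whenever $|Z|<|X|/2$. That event has probability $(2/\pi)\arctan(1/2)>1/4$. Hence $N_{\rm sg}\ge K/4$.

To bound $N^*$, condition on $X$, whose law is the same in all classes. Put
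$$
Y=1/(1+e^{-X}),\qquad j=\lfloor(n+1)Y\rfloor,
$$
and group the classes by their first $j$ digits. Within each of the $2^j$ groups, the conditional means lie in an interval of length $\sum_{i>j}2^{n-i}|X-q_i|$. The maximum of unit-variance normal densities with means in an interval of length $\ell$ has integral at most $1+\ell$. Hence
$$
\frac{N^*}K\le E\Big\{2^{j-n}+\sum_{l=1}^{n-j}2^{-l}|q_{j+l}-X|\Big\}.\tag{7.6}
$$
The variable $Y$ has a bounded density, so $E2^{j-n}\le C/n$.

For $i=j+l\le n$, we have $0<t_i-Y\le l/(n+1)$ and $1-Y\le(l+1)(1-t_i)$. Consequently,
$$
0<q_i-X=\log\frac{t_i}Y+\log\frac{1-Y}{1-t_i}\le\frac{l(l+1)}{n+1}\Big(\frac1Y+\frac1{1-Y}\Big).
$$
The last factor equals $2+e^X+e^{-X}$ and has finite mean. Substitution in (7.6) gives
$$
N^*\le C\,2^n/n\tag{7.7}
$$
for an absolute constant $C$. Thus $N_{\rm sg}/N^*\ge n/(4C)$. ∎

### 7.6. The proof of Theorem 5.2

(i) Let $X,X'$ be independent with law $P_k$. Then $\Sigma_k^{-1/2}(X-X')$ is rotation invariant and almost surely nonzero, so $U(X-X')$ has law $\nu_k$. By ordinary data processing,
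$$
N_{\rm sg}\le\int\max_kd(P_k\otimes P_k)\le(N^*)^2 .
$$
Hence $N_{\rm sg}/N^*\le N_{\rm sg}^{1/2}\le\sqrt K$.

(ii) Regard $k\mapsto(X,kX+Z)$ as a channel with input uniform on $\{0,\dots,2^n-1\}$. Since $\varphi$ is unimodal, $\sum_{l\in\mathbb Z}\varphi(Z+lX)\le\varphi(0)+1/|X|$. The mutual information therefore satisfies
$$
E\log\frac{\varphi(Z)}{2^{-n}\sum_{k'}\varphi(Z+(k-k')X)}\ge n\log2-C_0,
$$
where $C_0=E\log\{\varphi(0)+1/|X|\}-E\log\varphi(Z)$ is finite and does not depend on $n$.

Let $N_0\ge1$ be the value of $N^*$ for the family (7.5). By (7.7), we can fix $n$ and $\tau$ such that
$$
\log N_0<\tau<n\log2-C_0 .
$$
Lemma 7.4(c) supplies codes of length $L$ with $K=\lceil e^{\tau L}\rceil$ words and error tending to zero. To each word attach the product of the corresponding $L$ laws (7.5). These are normal laws on $\mathbb R^{2L}$. Their covariance matrices are block diagonal, with blocks from a fixed finite set, so the eigenvalue bounds hold.

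With the means removed, the Bayes error tends to zero by the choice of code. All determinants equal one, so that Bayes rule minimizes $z^T\Sigma_k^{-1}z$ over $k$ and depends only on $U(z)$. Therefore $N_{\rm sg}/K\to1$.

With the means present, the maximum density over code words is at most the maximum over all words, which factorizes. Thus
$$
N^*\le N_0^L\le K^{1-c},\qquad c=1-\tau^{-1}\log N_0>0.\qquad∎
$$
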